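# The Price of Evading Stragglers in Non-IID Distributed Learning: Computation, Memory and Replication

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stragglers can be evaded by computing more, by storing old gradients, or by replicating data. We determine how much of these resources is needed. We consider long training runs on smooth, non-convex, high-dimensional and strongly non-IID problems, with one model broadcast per round. An oblivious adversary stalls at most $f\le N/16$ of the $N$ workers, each for at most $h$ consecutive rounds. Let $r$ be the mini-batch overhead, $M$ the memory in bits per model coordinate, and $\rho\le\sqrt f$ the number of copies of each dataset, with the batch size and $M$ at least polylogarithmic. Up to polylogarithmic factors, the optimal slowdown relative to a straggler-free system lies between $Q^{1/3}$ and $Q$, where**

$$Q=1+\frac{fh}{\rho N}+\min\Big\{h,\ \frac{f}{rM\rho^2}\Big\}.$$

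**Thus stragglers that persist for more than polylogarithmically many rounds can be evaded, with polylogarithmic slowdown, exactly when $fh\lesssim\rho N$ and $rM\rho^2\gtrsim f$. The lower bound covers all randomized algorithms in this model, including those with nonlinear memory and late gradients. The upper bound is attained by a new method, Pooled Gradient Compensation. The exact slowdown below the threshold remains open.**

***Index Terms*—Straggler, Distributed Learning, Non-IID, Gradient Compensation, Memory Lower Bound**

## I. Introduction

In synchronous distributed learning, a parameter server broadcasts a model and averages the gradients of $N$ workers. Waiting for all of them (Full-SGD) ties the system to its slowest worker. Using only the fastest $K$ (K-SGD) [2] biases the result when the data are non-IID.

The known remedies have very different costs. Gradient coding tolerates $f=N-K$ stragglers by storing each dataset $f+1$ times [3]. Table methods keep an old gradient for each of the $N$ workers [4]–[6]. Live Gradient Compensation (LGC), due to Xu, Huang, Song and Lan [1], needs no replication, no extra computation and only one compensation vector. Its analysis, however, requires every straggler to deliver within one further step. In that case Full-SGD itself loses only a factor of two. This leaves the main question open: can stragglers that stay silent for longer be evaded without overhead, and if not, what is the least overhead?

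A simple example shows the difficulty. A worker's gradient consists of a useful signal and a large offset caused by its own data. The offset cancels when the server subtracts two reports of the same worker. To save memory, the server can store only the sum of the first reports over a pool of workers. But if one member then stalls, its offset remains in the sum. A pool can therefore contain only about $N/f$ workers, and $M$ stored vectors average the noise of about $MN/f$ workers instead of $N$. The loss must be made up by mini-batches that are $f/M$ times larger.

Replication helps twice in this example. It takes $\rho$ stragglers to silence a dataset, and $\rho$ workers can sample that dataset at once. This suggests the condition

$$r\,M\,\rho^2\ \gtrsim\ N-K. \tag{1}$$

We prove that, under the conditions in the abstract, no algorithm can improve on (1). The contributions are as follows:

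- We prove a lower bound for every randomized algorithm that broadcasts one model per round and uses fresh samples. It holds in high dimension with large heterogeneity, even if the local objectives differ only by linear terms.
- We propose Pooled Gradient Compensation (PGC). For smooth local objectives and oblivious stragglers with $f\le N/16$ and $fh\lesssim\rho N$, it attains (1) up to polylogarithmic factors. About $f$ stored vectors suffice in place of $N$, or about $\sqrt f$ copies of the data in place of $f+1$.
- Together with a bound for unlimited memory, these results characterize when polylogarithmic slowdown is possible.

## II. Related Work

The replication bound in [3] concerns exact recovery in every round, and it allows permanent stragglers. Expander placements were used for approximate recovery in [7]. We use a similar placement, but exploit the fact that stragglers return. MIFA [4], FedVARP [5] and Ringleader ASGD [6] store one vector per worker. ClusterFedVARP [5] stores fewer, at the cost of an error that depends on the heterogeneity inside each cluster. In PGC, heterogeneity enters only through logarithms.

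The optimal time complexities in [8], [9] do not restrict memory. The memory bounds in [11] concern a single convex objective. Low-memory variance reduction such as [10] evaluates a sampled component at two models. That option, like local steps, is outside the protocol of [1] and of this paper. We know of no published converse that combines computation, memory and replication.

Several ingredients come from earlier work. Our dyadic estimator follows nested and tree-based variance reduction [12], [13], and pooling follows group testing [14]. The hard function belongs to the tradition of chain constructions [15], [16], and dense, weakly observed chain directions also appear in [17]. Bounding a score by a number of bits is a technique of [18]. Our use of random erasures was suggested by the correlation-shifting argument of [19].

## III. The Proposed PGC Framework

### A. System Model for Distributed Learning

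There are $N$ workers and $N$ datasets $D_i$, and the problem is

$$\min_{\mathbf x\in\mathbb R^d}F(\mathbf x)=\frac1N\sum_{i=1}^NF_i(\mathbf x),\qquad F_i(\mathbf x)=\mathbb E_{\xi\sim D_i}F(\mathbf x;\xi).$$

**Replication.** Before training, each dataset is made accessible to at most $\rho$ workers.

**Rounds.** In round $t=0,1,\dots$, the server broadcasts one model. It asks each worker for at most $m$ stochastic gradients at that model, on fresh samples from datasets the worker holds. Stragglers send nothing. The other workers return their gradients, including any they owe from missed rounds.

**Stragglers.** At most $f=N-K$ workers straggle in any round, and none for more than $h\ge1$ consecutive rounds. The pattern is fixed in advance. It may depend on the placement, but not on the algorithm's coins or samples. The one-step delay of LGC corresponds to $h=1$.

**Memory.** Between rounds, the server and workers together keep a state of at most $Md$ bits. Owed gradients are not charged. The round index, the past straggler sets and a read-only random tape are free. The broadcast, the requests and the output are arbitrary functions of the state and this free information. The next state is an arbitrary function of these and of the round's replies.

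The goal is to output $\hat{\mathbf x}$ with $\|\nabla F(\hat{\mathbf x})\|\le\epsilon$ with probability at least $2/3$. With the constants of Assumption 1 below, put

$$T_0=\frac{L\Delta}{\epsilon^2},\qquad r=\frac{mN\epsilon^2}{\sigma^2}.$$

Without stragglers, Full-SGD needs $O(T_0)$ rounds at $r=1$. Hence $r$ is the computation overhead.

Throughout, $r,M,T_0\ge1$ and $1\le f\le N/16$. The letters $c,C$ denote positive absolute constants whose values may change. The notation $\tilde O$ hides a fixed power of

$$\Lambda=\big\lceil C\log_2\big(2NdhT_0(1+(\beta+\sigma)/\epsilon)\big)\big\rceil .$$

### B. Our Proposed Solution

Assume $\rho^2\le f$. Put $\rho_0=\rho-1$ if $\rho-1\ge2\log_2N$, and $\rho_0=1$ otherwise. Dataset $i$ is stored on worker $i$ and on a set $\Gamma_i$ of $\rho_0$ workers given by Lemma 1. It is *covered* in a round if at least half of $\Gamma_i$ responds. Define

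$$\pi=\frac{\Lambda f}{\rho_0N},\qquad g=\Big\lfloor\frac1{2\pi}\Big\rfloor,\qquad B=\min\Big\{\Big\lfloor\frac M{C\Lambda}\Big\rfloor,\Big\lfloor\frac N{6\rho_0g}\Big\rfloor\Big\},$$

$$n_\ell=\Big\lceil\frac{C\Lambda^2}{g}\Big(\ell^2+\frac{\Lambda N}{\rho_0r}\Big)\Big\rceil .$$

Let $P$ be the largest power of two not exceeding $\max\{1,1/(432\Lambda\pi)\}$. The numbers $g,B,n_\ell$ are used only when $P>1$. In that case $P\le g\le N/(6\rho_0)$.

PGC waits for all workers once every $P$ steps. In between, it compensates an earlier gradient estimate by pooled differences.

**Algorithm 1: Pooled Gradient Compensation**

**Input:** step size $\eta=\epsilon/(24L)$, number of steps $J=\lceil1152T_0\rceil$, $\mathbf x_0=0$.

**For** $j=0,\dots,J-1$:

1. If $P$ divides $j$, set $v_j=\mathrm{Full}(\mathbf x_j)$.
2. Otherwise let $\ell$ be the largest power of two dividing $j$, and set $v_j=v_{j-\ell}+\mathrm{Diff}(\mathbf x_j,\mathbf x_{j-\ell},\ell)$.
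3. Round the coordinates of $v_j/\|v_j\|$ toward zero to multiples of $1/(2\sqrt d)$, giving $e_j$ (with $e_j=0$ if $v_j=0$). Set $\mathbf x_{j+1}=\mathbf x_j-\eta e_j$.

**Output** $\mathbf x_j$ for a uniformly random $j<J$.

**Full$(\mathbf x)$:** Put $a=\lceil C\Lambda^2\rceil$ and broadcast $\mathbf x$ for $a(h+1)$ rounds. Worker $i$ samples $D_i$. Return the average of the first $a$ mini-batch means of every worker.

**Diff$(\mathbf x,\mathbf x',\ell)$:** Repeat the following two-round attempt until $n_\ell$ pools have been kept.

1. Draw $B$ pools, each of $g$ independent uniform dataset indices.
2. Broadcast $\mathbf x'$ and then $\mathbf x$. In each round, for each draw $i$, every worker in $\Gamma_i$ takes $\lfloor m/\Lambda\rfloor$ samples of $D_i$. Average the received samples draw by draw.
3. For each pool, store the sum of its first-round averages and subtract it from the sum of its second-round averages.
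4. Keep a pool if all its draws were covered in both rounds.

Return the total of the first $n_\ell$ kept pools divided by $n_\ell g$.

PGC ignores late gradients. Its finite-precision implementation is given in Appendix B.

## IV. Theoretical Analysis

### A. Preliminaries

**Assumption 1.** *Each $F_i$ has an $L$-Lipschitz gradient, and $F(0)-\inf F\le\Delta$. Sample gradients from $D_i$ are unbiased for $\nabla F_i$ and have variance at most $\sigma^2$, where $\sigma>0$. Moreover, $\|\nabla F_i-\nabla F\|\le\beta$ everywhere.*

This is the setting of [1], except that [1] requires only $F$ to be smooth. Our upper bound uses the stronger condition, and our lower bounds hold under both. Let $T^*$ be the least number of rounds in which some algorithm succeeds for all such problems and all straggler patterns. All proofs are in the Appendix.

### B. Convergence Analysis

The first lemma says that the stragglers can silence only about $f/\rho$ datasets.

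**Lemma 1.** *If $\rho^2\le f$, there are sets $\Gamma_i$ of $\rho_0$ workers, with $|\Gamma_i\cup\{i\}|\le\rho$, such that each worker lies in at most $6\rho_0$ of them and any $f$ stragglers leave at most $4f\log_2N/\rho_0$ datasets uncovered.*

**Theorem 1.** *Under Assumption 1, suppose that $\rho^2\le f$, $m\ge\Lambda$ and $M\ge C\Lambda^2$. Then PGC, with $P$ as above or with $P=1$, gives*

$$T^*=\tilde O\Big(h+T_0\min\Big\{h,\ 1+\frac{fh}{\rho N}+\frac f{rM\rho^2}\Big\}\Big). \tag{2}$$

### C. Lower Bounds

The converse rests on the following estimation problem, in which the useful signal is $\theta$ and the offsets are $b_i$.

Let $d/2\le d_1\le d$ and $\theta\sim\mathcal N(0,I_{d_1}/d_1)$. Let $b=(b_1,\dots,b_N)$ be obtained from independent $\mathcal N(0,\tau^2I_d)$ vectors by subtracting their mean. Let $\zeta_{t,i}\sim\mathcal N(0,s^2I_d)$, and let $R_1,\dots,R_u$ be uniform orderings of $[N]$. An initial state $Z_0$ may depend arbitrarily on $b$. The pair $(b,Z_0)$, the vector $\theta$, the noises and the orderings are mutually independent.

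The state $Z_0$ specifies a set $W_0\subseteq[N]$ with $|W_0|\ge uz$, and every later state records this set. In round $t=1,\dots,u$:

1. A matrix $A_t$ with $\|A_t\|\le\gamma$ is chosen as a function of $(Z_{t-1},R_{<t})$.
2. The set $W_t$ is obtained by deleting the first $z\ge1$ elements of $W_{t-1}$ in the order $R_t$.
3. The state $Z_t$ is computed from $Z_{t-1}$, $R_{\le t}$ and the reports
$$Y_{t,i}=b_i+A_t\theta+\zeta_{t,i},\qquad i\in W_t.$$
4. A guess $q_t$ with $\|q_t\|\le1$ is computed from $(Z_t,R_{\le t})$.

**Lemma 2.** *Suppose that each state takes at most $e^S$ values, where $S\ge d\ge C\ln(2u)$. There is an absolute constant $c_0>0$ such that, if*

$$\frac{\gamma^2N}{z}\Big(\frac{u^2S}{s^2}+\frac{uNd}{\tau^2}\Big)\le c_0d^2, \tag{3}$$

*then $\Pr(\max_t\langle q_t,\theta\rangle\ge3/4)\le1/10$.*

**Remark 1.** The factor $N/z$ is the pool size from the introduction. The proof rewrites the score of $\theta$ as a martingale driven by the *identities of the stragglers*. The state is fixed before these identities are revealed, so it cannot adapt to them.

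We embed order $T_0$ such problems in one objective, so that they must be solved in sequence.

**Theorem 2.** *Suppose that $T_0\ge C$ and $d\ge CT_0\ln(NhT_0)$. Then $T^*\ge cT_0\max\{1,U\}$, where*

$$U=\min\Big\{h,\ \Big(\frac f{rM\rho^2}\Big)^{1/3},\ \frac{\beta}{N\epsilon}\sqrt{\frac f\rho}\Big\}. \tag{4}$$

*This holds even when every $F_i-F$ is linear and the noise is additive Gaussian.*

A standard argument, which gives the informative data to the slow workers as in [8], provides a second obstruction.

**Proposition 1.** *Suppose that $\rho\le f$, $T_0\ge C\rho N/f$, $\beta\ge CN\epsilon\sqrt{T_0}$ and $d\ge CT_0\ln(NhT_0)$. Then $T^*\ge cT_0fh/(\rho N)$, even with unlimited memory and exact gradients.*

### D. Tradeoff among the Three Resources

**Corollary 1.** *Assume the conditions of Theorem 1, together with $T_0\ge CN$, $\beta\ge CN\epsilon\sqrt{T_0}$ and $d\ge CT_0\ln(NhT_0)$. Then*

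$$cQ^{1/3}\le\frac{T^*}{T_0}\le\tilde O(Q),\qquad Q=1+\frac{fh}{\rho N}+\min\Big\{h,\frac f{rM\rho^2}\Big\}.$$

*In particular, along any family of such problems, $T^*/T_0$ is bounded by a fixed power of $\Lambda$ if and only if $Q$ is.*

*Proof.* The last entry of (4) is at least $\sqrt N\ge f^{1/3}$, so it can be dropped. Theorem 2 and Proposition 1 then give the lower bound. For the upper bound use (2) and $h\le T_0fh/(\rho N)$. □

Under the same conditions, if $rM\rho^2\le f/h^3$ then $T^*\ge chT_0$. In that range no compensation scheme improves on waiting for every worker by more than a constant factor.

## V. Discussions

As an illustration of Corollary 1, take $f=N^{3/4}$ and $h=N^{1/4}$. The entries below hold up to polylogarithmic factors.

| Resource used | $r$ | $M$ | $\rho$ | Optimal slowdown |
|---|---|---|---|---|
| None, as in LGC | $1$ | $1$ | $1$ | $N^{1/4}$ |
| Computation | $N^{3/4}$ | $1$ | $1$ | $1$ |
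| Memory | $1$ | $N^{3/4}$ | $1$ | $1$ |
| Replication | $1$ | $1$ | $N^{3/8}$ | $1$ |

The bounds match at the threshold (1) and when $rM\rho^2\le f/h^3$. Between these regimes they have exponents $1/3$ and $1$, and we do not close that gap. The results are theoretical, and the logarithmic factors have not been optimized.

## VI. Conclusion

For high-dimensional, strongly non-IID training with one model per round, persistent stragglers cannot be evaded for free. Under the conditions of Corollary 1, the product of computation overhead, memory and squared replication must reach the number of stragglers, up to polylogarithmic factors. PGC shows that this is enough whenever evasion is possible at all. Open problems include the exact slowdown below the threshold, convex objectives, and stragglers that react to the server's requests.

## Appendix

### A. Proof of Lemma 1

If $\rho_0=1$, take $\Gamma_i=\{i\}$. Otherwise choose independent uniform $\rho_0$-subsets. A fixed set of $f\le N/16$ workers contains more than half of $\Gamma_i$ with probability at most $2^{\rho_0}16^{-\rho_0/2}=2^{-\rho_0}$.

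Put $j=\lceil4f\log_2N/\rho_0\rceil$. Since $\rho_0\ge2\log_2N$, the probability that some $f$ workers uncover $j$ datasets is at most

$$N^{f+j}2^{-j\rho_0}\le N^f2^{-j\rho_0/2}\le N^{-f}.$$

The load of a worker is binomial with mean $\rho_0$, so it exceeds $6\rho_0$ with probability at most $2^{-6\rho_0}\le N^{-12}$. The total failure probability is below one. □

### B. Proof of Theorem 1

Put $\delta=\epsilon/(72\Lambda)$. Before summation, each mini-batch mean in Full and each per-draw average in Diff is rounded to the grid of mesh $\delta/(6\sqrt d)$. This changes the result of a call by at most $\delta/3$. We first analyze an ideal run with no limits on time, word length or worker load.

**Error of one call.** In Full, every worker responds at least $a$ times. The unrounded result is unbiased, with variance at most $\sigma^2/(Nma)=\epsilon^2/(ra)\le\delta^2/9$.

For Diff, condition on the past. Since $\|\mathbf x-\mathbf x'\|\le\ell\eta$, the vectors $\nabla F_i(\mathbf x)-\nabla F_i(\mathbf x')$ have norm at most $\ell\epsilon$. The pattern is oblivious, so the set $G$ of datasets covered in both rounds of a given attempt is deterministic. By Lemma 1, $|G|\ge(1-\pi)N$. Hence the mean of these vectors over $G$ differs from their overall mean by at most $2\pi\ell\epsilon\le\delta/3$.

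Now condition also on which pools are kept. Their draws are independent and uniform on the respective sets $G$. Each draw receives at least $\rho_0m/(4\Lambda)$ samples per round. The variance of the unrounded result is therefore at most

$$\frac1{n_\ell g}\Big(\ell^2\epsilon^2+\frac{8\Lambda N\epsilon^2}{\rho_0r}\Big)\le\frac{\delta^2}9 .$$

Thus every call has expected error at most $\delta$.

**Descent.** Each $v_j$ is a telescoping sum of at most $1+\log_2P\le\Lambda$ calls, so $\mathbb E\|v_j-\nabla F(\mathbf x_j)\|\le\epsilon/72$. Also $\|e_j\|\le1$ and $\langle e_j,v_j\rangle\ge\|v_j\|/2$. Smoothness gives

$$F(\mathbf x_{j+1})\le F(\mathbf x_j)-\frac\eta2\|\nabla F(\mathbf x_j)\|+\frac{3\eta}2\|v_j-\nabla F(\mathbf x_j)\|+\frac{L\eta^2}2 .$$

Summing over $j$, we get

$$\frac1J\sum_{j<J}\mathbb E\|\nabla F(\mathbf x_j)\|\le\frac{2\Delta}{\eta J}+\frac\epsilon{24}+L\eta\le\frac\epsilon8 .$$

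By Markov's inequality, the ideal run fails with probability at most $1/8$.

**Rounds.** A pool is kept with probability at least $1-g\pi\ge1/2$. So Diff uses at most $1+2n_\ell/B$ attempts in expectation. We have $\ell\le g$, $\rho_0\ge\rho/\Lambda$ and

$$Bg\ge c\min\{M/(\Lambda\pi),\,N/\rho_0\}.$$

The expected cost of Diff is thus $\tilde O(\ell+f/(rM\rho^2))$. The values of $\ell$ over all calls sum to at most $J\log_2P$.

There are at most $1+J/P\le1+864\Lambda\pi J$ calls of Full, each costing $\tilde O(h)$. With $P=1$ the total cost is instead $\tilde O(hT_0)$. The better choice has expected cost bounded as in (2). We stop at $T$ equal to eight times this bound, which adds failure probability at most $1/8$.

**Load and memory.** Abort if a worker is assigned more than $\Lambda$ draws in an attempt, or if an average has norm above $2^\Lambda\epsilon$.

The number of draws assigned to a worker is binomial with mean at most $6\rho_0Bg/N\le1$. It exceeds $\Lambda$ with probability at most $1/\Lambda!$. All true gradients along the run have norm at most $\beta+\sqrt{2L\Delta}+LJ\eta\le2^{\Lambda-1}\epsilon$. By Chebyshev's inequality and a union bound, the probability of an abort is at most

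$$NT\Big(\frac1{\Lambda!}+\frac{4\sigma^2}{4^\Lambda\epsilon^2}\Big)\le\frac1{12},$$

provided the constant in $\Lambda$ is large enough. The three failure probabilities add up to $1/3$.

Without an abort, no worker uses more than $m$ samples in a round. The server stores $B$ pool sums, one accumulator and the output. It also stores the iterates and call results along the current telescoping chain. This suffices because $j-\ell$ belongs to the chain of $j-1$.

These are $B+O(\Lambda)$ vectors. Each is an integer vector with $O(\Lambda)$ bits per coordinate, multiplied by a known scale. The total is at most $Md$ bits. □

### C. Proof of Lemma 2

We use one standard fact. If $\omega$ is a centered isotropic Gaussian vector with variance $v$ per coordinate, then for every random variable $V$,

$$\mathbb E\|\mathbb E[\omega\mid V]\|^2\le2v\,I(\omega;V), \tag{5}$$

with information in nats. It follows by applying the Donsker–Varadhan inequality to linear functions of $\omega$.

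**Step 1: reduction to one guess.** Let $\tilde\theta=\theta+\zeta_0$, where $\zeta_0\sim\mathcal N(0,\kappa^2I/d_1)$ is independent of everything else and $\kappa=200$. Let $\hat q$ be the first $q_t$ with $\langle q_t,\tilde\theta\rangle\ge1/2$, or $0$ if there is none.

The guesses are independent of $\zeta_0$. So $|\langle q_t,\zeta_0\rangle|\le1/4$ for all $t$, except with probability $\delta_0\le2ue^{-d_1/(32\kappa^2)}$. Outside this event we have $\langle\hat q,\theta\rangle\ge0$, and $\max_t\langle q_t,\theta\rangle\ge3/4$ implies $\langle\hat q,\theta\rangle\ge1/4$. Since $\mathbb E\|\theta\|^2=1$,

$$\Pr\big(\max_t\langle q_t,\theta\rangle\ge\tfrac34\big)\le\delta_0+4\sqrt{\delta_0}+4\,\mathbb E\langle\hat q,\theta\rangle. \tag{6}$$

Modify the process so that, once $\hat q$ is selected, it freezes its state, records the time and uses $A_t=0$. The transitions now depend on $\tilde\theta$. Each state takes at most $(u+1)e^S\le e^{2S}$ values, and $\hat q$ is a function of $(Z_u,R)$.

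**Step 2: the score.** Given $b,Z_0,R,\tilde\theta$ and all reports, the matrices $A_t$ are fixed and $\theta$ is Gaussian. The gradient of its log-density is

$$-d_1\theta+\frac{d_1}{\kappa^2}\zeta_0+\frac G{s^2},\qquad G=\sum_{t=1}^u\sum_{i\in W_t}A_t^\top\zeta_{t,i}.$$

This gradient has conditional mean zero. Taking its inner product with $\hat q$ gives

$$\mathbb E\langle\hat q,\theta\rangle\le\frac1\kappa+\frac{\mathbb E\langle\hat q,G\rangle}{d_1s^2}. \tag{7}$$

**Step 3: adding unobserved noise.** Put $A_0=0$ and $\dot A_j=A_j-A_{j-1}$. Then

$$G=\sum_{j=1}^u\dot A_j^\top\sum_{t\ge j}\sum_{i\in W_t}\zeta_{t,i}.$$

A noise $\zeta_{t,i}$ with $i\notin W_t$ never affects the process. Adding it to an inner sum, with a coefficient determined by the sets $W$, does not change $\mathbb E\langle\hat q,G\rangle$.

Let $u_j=u-j+1$ and $\bar\zeta_{j,i}=u_j^{-1}\sum_{t\ge j}\zeta_{t,i}$. Define

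$$\mu_{j,i}=\begin{cases}1,&i\in W_j,\\ 1-|W_{j-1}|/z,&i\in W_{j-1}\setminus W_j.\end{cases}$$

The $j$-th inner sum differs from $u_j\sum_{i\in W_{j-1}}\mu_{j,i}\bar\zeta_{j,i}$ only by unobserved noise. Hence

$$\mathbb E\langle\hat q,G\rangle=\sum_ju_j\,\mathbb E\Big\langle\dot A_j\hat q,\sum_{i\in W_{j-1}}\mu_{j,i}\bar\zeta_{j,i}\Big\rangle. \tag{8}$$

**Step 4: conditioning at each round.** Let $V_j=(Z_{j-2},Z_{j-1})$, with $V_1=Z_0$. Let $y_j=b+\bar\zeta_j\in\mathbb R^{Nd}$, and define

$$\hat\zeta_j=\mathbb E[\bar\zeta_j\mid\theta,\tilde\theta,R_{<j},V_j,y_j].$$

The residuals $\zeta_{t,i}-\bar\zeta_{j,i}$ for $t\ge j$, together with $R_{\ge j}$, are independent of the pair formed by $\bar\zeta_j$ and these conditioning variables. Adding them to the conditioning therefore does not change $\hat\zeta_j$.

Once they are added, all reports from round $j$ onward are determined, and so are $\hat q$, $\dot A_j$, $W_{j-1}$ and $\mu_j$. Thus (8) becomes

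$$\mathbb E\langle\hat q,G\rangle=\mathbb E\Big\langle\hat q,\sum_jX_j\Big\rangle,\qquad X_j=u_j\dot A_j^\top\sum_{i\in W_{j-1}}\mu_{j,i}\hat\zeta_{j,i}. \tag{9}$$

Condition on $\theta,\tilde\theta,b,Z_0$, all noises and $R_{<j}$. This fixes $X_1,\dots,X_{j-1}$, $\dot A_j$, $\hat\zeta_j$ and $W_{j-1}$. The sum in $X_j$ equals $|W_{j-1}|$ times the difference between the mean of $\hat\zeta_{j,i}$ over $W_{j-1}$ and its mean over a uniform $z$-subset.

So $X_j$ has conditional mean zero, and the $X_j$ are orthogonal. The variance bound for sampling without replacement gives

$$\mathbb E\|X_j\|^2\le4\gamma^2u_j^2\,\frac Nz\,\mathbb E\|\Pi\hat\zeta_j\|^2, \tag{10}$$

where $\Pi$ subtracts the mean over $i\in[N]$.

**Step 5: the memory bound.** Put $v=s^2/u_j$. Gaussian regression on the range of $\Pi$ gives

$$\Pi\bar\zeta_j=\frac v{v+\tau^2}\,\Pi y_j+\omega .$$

Here $\omega$ is isotropic on that range, has variance at most $v$, and is independent of $(y_j,\theta,\tilde\theta,R_{<j})$. The first term has second moment at most $Ndv^2/\tau^2$.

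The variable $V_j$ has entropy at most $4S$. By (5), the conditional mean of $\omega$ has second moment at most $8vS$. It is orthogonal to the first term, so

$$\mathbb E\|\Pi\hat\zeta_j\|^2\le8vS+Ndv^2/\tau^2.$$

Combining this with (10) and (3),

$$\mathbb E\Big\|\sum_jX_j\Big\|^2\le\frac{4\gamma^2Ns^4}z\Big(\frac{8u^2S}{s^2}+\frac{uNd}{\tau^2}\Big)\le32c_0s^4d^2 .$$

Now (7), (9) and the Cauchy–Schwarz inequality give $\mathbb E\langle\hat q,\theta\rangle\le1/200+12\sqrt{c_0}$. For small $c_0$ and $d\ge C\ln(2u)$, the right side of (6) is at most $1/10$. □

### D. The Hard Function

Write $\mathbf x=(p_1,\dots,p_k,q)$ with $p_l\in\mathbb R^{d_0}$ and $q\in\mathbb R^{d_1}$. Take unit vectors $w_1,\dots,w_k\in\mathbb R^{d_0}$ and vectors $\theta_0,\dots,\theta_{k-1}\in\mathbb R^{d_1}$.

Fix a smooth nonincreasing function $\phi$ equal to $1$ on $(-\infty,1/8]$ and to $0$ on $[1/4,\infty)$. Define

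$$\chi(q)=\frac q{\|q\|}\int_0^{\|q\|}\phi(t/24)\,dt,\qquad\psi(t)=\int_0^t\min\{2y_+,1\}\,dy,$$

$$\Phi_w(p)=\tfrac12\|p\|^2-\psi\big(2\langle w,p\rangle-\|p\|\big),$$

$$a_l(p)=\phi\big(\|(p_1-w_1,\dots,p_l-w_l,\,p_{l+1})\|\big),\qquad0\le l<k.$$

The map $\chi$ is the identity for $\|q\|\le3$. It satisfies $\|\chi\|\le6$ and $\|D\chi\|\le1$, and its second derivative is bounded. The functions $a_l$ have disjoint supports. For a small absolute constant $\lambda>0$, let

$$\begin{aligned}H(\mathbf x)={}&\sum_{l=1}^k\Phi_{w_l}(p_l)+\frac\lambda2\|q\|^2-\lambda\sum_{l=0}^{k-1}a_l(p)\langle\theta_l,\chi(q)\rangle\\&-\lambda^2\sum_{l=0}^{k-1}a_l(p)\,\phi(\|q-\theta_l\|)\,\langle w_{l+1},p_{l+1}\rangle .\end{aligned}$$

We call the terms of the last two sums *signals* and *hints*. Signal $l$ carries information about $\theta_l$. Hint $l$ reveals $w_{l+1}$, but only to a query whose $q$ is close to $\theta_l$.

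**Lemma 3.** *Suppose that $\|\theta_l\|\le2$ for all $l$. Then $\nabla H$ is $C_1$-Lipschitz for an absolute constant $C_1\ge1$, and $H(0)-\inf H\le k$. Moreover, $\|\nabla H(\mathbf x)\|\le\lambda^3$ implies $\|p_k-w_k\|\le1/8$.*

*Proof.* We have $\nabla\Phi_w(p)=p-\psi'\cdot(2w-p/\|p\|)$. Here $0\le\psi'\le\min\{1,2\|p\|\}$, and $\psi'$ is 2-Lipschitz in its argument. Hence $\nabla\Phi_w$ is continuous at $0$ and 21-Lipschitz. Also $\Phi_w\ge-1/2$.

At any point at most one signal and one hint are nonzero. Their values and first two derivatives are $O(\lambda)$ and $O(\lambda^2)$ respectively. Since $H(0)=0$, the first two claims follow.

For the last claim, write a single block as $p=\alpha w+p^\perp$ with $p^\perp\perp w$. The component of $\nabla\Phi_w(p)$ orthogonal to $w$ has norm at least $\|p^\perp\|$. On the axis,

$$\nabla\Phi_w(\alpha w)=(\alpha-\min\{2\alpha_+,1\})\,w .$$

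The coefficient has absolute value $\operatorname{dist}(\alpha,\{0,1\})$ and is nonpositive for $\alpha\le1$. By the Lipschitz bound,

$$\operatorname{dist}(p,\{0,w\})\le23\|\nabla\Phi_w(p)\| .$$

Suppose $\|\nabla H(\mathbf x)\|\le\lambda^3$. Then $\sum_l\|\nabla\Phi_{w_l}(p_l)\|^2=O(\lambda^2)$. So $(p_1,\dots,p_k)$ is within $O(\lambda)$ of a point of $\prod_l\{0,w_l\}$. It suffices to show that this point has no zero block.

Suppose its first zero block has index $l+1$. Then $a_l=1$ near $p$, and

$$\nabla_qH/\lambda=q-D\chi(q)^\top\theta_l+O(\lambda).$$

This first gives $\|q\|<3$, and then $\|q-\theta_l\|=O(\lambda)<1/8$. Consequently

$$\nabla_{p_{l+1}}H=\nabla\Phi_{w_{l+1}}(p_{l+1})-\lambda^2w_{l+1}.$$

The orthogonal component forces $\|p_{l+1}^\perp\|\le\lambda^3$. The component along $w_{l+1}$ is then at most $21\lambda^3-\lambda^2<-\lambda^3$, a contradiction. □

### E. Proof of Theorem 2

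**The instance.** Fix an algorithm and its placement. For a small constant $c_1\in(0,1]$, put

$$\gamma=\frac{2\epsilon}{\lambda^3},\qquad k=\Big\lfloor\frac{L\Delta}{C_1\gamma^2}\Big\rfloor,\qquad u=\lfloor c_1U\rfloor,\qquad T=\Big\lfloor\frac k4\Big\rfloor(u+1).$$

Then $T\ge cT_0\max\{1,U\}$. We show that $T$ rounds do not suffice.

Let $d_0=\lceil8\ln(16k(T+1))\rceil$ and $d_1=d-kd_0\ge d/2$. Independently draw $w_l$ uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$, $\theta_l\sim\mathcal N(0,I/d_1)$, and $b$ as in Lemma 2 with $\tau^2=\beta^2/(4d)$. Define

$$F(\mathbf x)=\frac{C_1\gamma^2}LH\Big(\frac{L\mathbf x}{C_1\gamma}\Big),\qquad F_i(\mathbf x)=F(\mathbf x)+\langle b_i,\mathbf x\rangle .$$

Each sample gradient has independent noise $\mathcal N(0,\sigma^2I/d)$.

By Gaussian concentration, with probability at least $15/16$ all $\|\theta_l\|\le2$ and all $\|b_i\|\le\beta$. Assumption 1 then holds by Lemma 3. From now on we write queries in the coordinates of $H$, so that $\nabla F=\gamma\nabla H$.

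**The stragglers.** Split time into blocks of $u+1$ rounds. In the first round of a block, all datasets are live. In each later round, $z=\lfloor f/(\rho u)\rfloor$ uniformly chosen live datasets are silenced for the rest of the block. A worker straggles when it holds a silenced dataset. If $u=0$, nothing is silenced.

For $u\ge1$, (4) gives $u\le h$ and $u\le f/\rho$. So the pattern is admissible, and $z\ge f/(2\rho u)$. Owed gradients arrive only in the first round of a block.

A dataset yields at most $\rho m$ samples per round. We may give the server this many samples from every live dataset. Their residuals around the sample mean are independent of that mean and of the instance, so we treat them as coins. Each live dataset then reports one vector, with noise variance

$$s^2=\frac{\sigma^2}{\rho md}=\frac{N\epsilon^2}{\rho rd}$$

per coordinate.

**A censored run.** Define $H^{(\ell)}$ from $H$ as follows. Replace $\Phi_{w_l}$ by $\frac12\|p_l\|^2$ for $l>\ell$. Keep only the signals with $l\le\ell$ and the hints with $l<\ell$.

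A counter $\ell$ starts at $0$. After the query of round $t$ is chosen, the counter increases by one if

$$t\equiv0\text{ or }1\pmod{u+1},\qquad\text{or}\qquad\|q-\theta_\ell\|<1/4 .$$

An increase caused only by the second condition is a *win*. The gradients of this round, whenever they are delivered, are computed from $H^{(\ell)}$ with the updated counter. The run stops if the counter reaches $k$. We regard the output as query number $T$.

Call a query *regular* if $2\langle w_l,p_l\rangle\le\|p_l\|$ for every $l$ above the counter's value $\ell^-$ before the update. The queries up to and including the one at which the counter reaches $l$ do not depend on $w_l$. By Hoeffding's inequality, all queries are regular except with probability at most

$$k(T+1)e^{-d_0/8}\le1/16 .$$

At a regular query and for $l>\ell^-$, we have $\nabla\Phi_{w_l}(p_l)=p_l$ and $\|p_l-w_l\|>1/4$. So the signals and hints with $l>\ell^-$ vanish near the query. Hint $\ell^-$ is either included in $H^{(\ell)}$, or has zero gradient because $\|q-\theta_{\ell^-}\|\ge1/4$. The censored and true runs therefore agree while the queries are regular.

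**Wins are unlikely.** Fix $1\le\ell<k$, and let $t_\ell$ be the round in which the counter reaches $\ell$. If this round begins a block, the next increase is not a win. Otherwise, a win must occur in the same block.

Condition on the coins, on all $w_l$, and on $\theta_0,\dots,\theta_{\ell-1}$. Generate the deletions before round $t_\ell$ from one sequence of orderings, and condition on this sequence too. From round $t_\ell$ on, use fresh orderings and fresh noise. This preserves the law of the run, because $t_\ell$ is decided before that round's deletions and samples.

Take $Z_0$ to be the algorithm's state together with $t_\ell$, and retain $t_\ell$ in later states. Then $Z_0$ determines the live set, and $(b,Z_0)$ is independent of $\theta_\ell$. We may take $S=2Md$. Also

$$\gamma\nabla H^{(\ell)}(\mathbf x)=(\text{a known function of }\mathbf x)+A(\mathbf x)\theta_\ell,\qquad\|A(\mathbf x)\|\le C\lambda\gamma\le\gamma .$$

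Continue the run with $H^{(\ell)}$ until the block ends, and freeze it afterwards. Freeze it immediately if $t_\ell\ge T$ or if $t_\ell$ begins a block. This is a process of the form in Lemma 2, whose guesses are the normalized $q$-parts of the subsequent queries. It agrees with the censored run up to the next increase.

The left side of (3) is at most

$$Cd^2\Big(\frac{u^3rM\rho^2}f+\frac{u^2\rho N^2\epsilon^2}{f\beta^2}\Big),$$

which is at most $c_0d^2$ for small $c_1$. If $\|\theta_\ell\|\ge0.9$ and $\|q-\theta_\ell\|<1/4$, then

$$\langle q/\|q\|,\theta_\ell\rangle\ge\sqrt{0.81-1/16}>3/4 .$$

By Lemma 2, the probability of a win at counter value $\ell$ is at most $1/10+\Pr(\|\theta_\ell\|<0.9)\le1/8$.

**Conclusion.** The expected number of wins is at most $k/8$. So with probability at least $3/4$ there are fewer than $k/2$ wins. Rounds $0,\dots,T-1$ contain at most $k/2$ other increases.

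Hence, with probability at least $3/4-1/16-1/16=5/8$, the instance is valid, all queries are regular, and the counter is below $k$ at the output. Then $\|p_k-w_k\|>1/4$, and Lemma 3 gives $\|\nabla F\|>2\epsilon$.

By averaging, some fixed valid instance and admissible pattern make the algorithm fail with probability at least $5/8$. □

### F. Proof of Proposition 1

Choose $f'=\lfloor f/\rho\rfloor$ datasets. Their workers straggle in every round not divisible by $h+1$.

Construct $F$ as in Appendix E, with $L$ replaced by $Lf'/(3N)$ and with $T=(k-1)(h+1)$. Then $k\ge cT_0f/(\rho N)$ and $k\ge2$. Let $F^0$ be the same rescaling of the known quadratic $\frac12\sum_l\|p_l\|^2+\frac\lambda2\|q\|^2$. Set

$$F_i=F^0+\frac N{f'}(F-F^0)$$

for the chosen datasets, and $F_i=F^0$ for the others.

These functions have average $F$. When all $\|\theta_l\|\le2$, they are $L$-smooth and $\|\nabla(F-F^0)\|\le C\epsilon\sqrt k$. So their heterogeneity is at most $\beta$.

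In the censored run, increase the counter exactly in the rounds divisible by $h+1$. Compute all gradients delivered in such a round, fresh or owed, from $H^{(\ell)}$ with the updated counter. The replies in other rounds depend only on $F^0$.

As in Appendix E, all queries are regular with probability at least $15/16$, and then the two runs agree. After $T$ rounds the counter equals $k-1$. So with probability at least $7/8$ the instance is valid and the output has $\|\nabla F\|>2\epsilon$. Therefore $T^*>T\ge cT_0fh/(\rho N)$. □
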